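\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Assumption}[Theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}
\numberwithin{equation}{section}

\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\G{\mathbb{G}}
\def\Gc{\mathcal{G}}
\def\Ac{\mathcal{A}}
\def\Ec{\mathcal{E}}
\def\Qc{\mathcal{Q}}
\def\Sc{\mathcal{S}}
\def\Hc{\mathcal{H}}
\def\Es{\mathsf{E}}
\def\1{\mathbf{1}}
\def\BMO{\mathrm{BMO}}
\DeclareMathOperator{\Ran}{Ran}
\DeclareMathOperator*{\essinf}{ess\,inf}

\begin{document}

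\title{An exact solvability criterion for the BSDEs of mean variance hedging with a bounded number of defaults}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the three backward stochastic differential equations (BSDEs) of mean variance hedging, in a filtration whose martingales are represented by a Brownian motion and at most $n$ marked defaults. The coefficients of the assets may be unbounded and degenerate. For bounded default intensities, we prove that the Riccati equation has a bounded solution which stays away from zero if and only if the excess return is the sum of two premia: a diffusive one whose exponential satisfies the reverse H\"older inequality $R_2$, and a default premium which is only required to be BMO for the predictable bracket. The latter may have any norm and any sign. We identify the exact class of intensities for which this criterion is valid, and give a modified criterion for arbitrary intensities. Two explicit sufficient conditions follow. It is enough that the conditional expectation of the remaining squared Sharpe ratio be bounded by a constant smaller than $2\ln2-1$ for bounded intensities, or smaller than $1/4$ for arbitrary ones. Both constants are sharp.
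\end{abstract}

\medskip
\textbf{MSC Classification (2020):} 60H10, 60G44, 91G40, 93E20

\section*{Introduction}

A claim exposed to the default of several firms can seldom be replicated, and mean variance hedging looks for the portfolio closest to it in $L^2$. Goutte and Ngoupeyou \cite{GN} studied this problem for a bond driven by a Brownian motion and two ordered defaults, under the immersion hypothesis. They write the conditional cost of a wealth $X$ as $\Theta(X-Y)^2+\xi$. Their main theorem solves the three BSDEs for $(\Theta,Y,\xi)$ when the claim is bounded, with $\Theta$ above a positive constant. The coefficients are bounded, and the proofs also use bounded intensities and a positive lower bound on the variance. The Sharpe ratio is therefore bounded. The difficulty lies in the Riccati equation for $\Theta$, and our purpose is to determine exactly when it has such a solution.

Related existence theorems were obtained by Kharroubi, Lim and Ngoupeyou \cite{KLN} for a random horizon and an elliptic volatility, and by Choukroun, Goutte and Ngoupeyou \cite{CGN} for several defaults under a density hypothesis. Matrix Riccati equations with Poisson jumps and bounded coefficients were solved by Zhang, Dong and Meng \cite{ZDM} for a uniformly positive control weight, and by Ding, Wen, Xiong and Zhang \cite{DWXZ} for a uniformly convex cost. Zhang, Yang and Meng \cite{ZYM} construct generalized solutions in the degenerate Brownian case, but these need not be positive.

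A second line of work deals with general semimartingales. For continuous prices, Delbaen, Monat, Schachermayer, Schweizer and Stricker \cite{DMSSS} related the closedness of the space of gains to the reverse H\"older inequality $R_2$. Choulli, Krawczyk and Stricker \cite{CKS} extended the sufficiency of $R_2$ to signed densities with jumps, which covers every bounded mean variance trade-off. The process $\Theta$ is the opportunity process of \v{C}ern\'y and Kallsen \cite{CK}. Jeanblanc, Mania, Santacroce and Schweizer \cite[Theorem 2.4]{JMSS} showed that its BSDE has a unique solution between two positive constants if some equivalent martingale measure satisfies $R_2$. \v{C}ern\'y and Czichowsky \cite{CC} characterized the strict, not necessarily uniform, positivity of $\Theta$ and $\Theta_-$ by the law of one price. To get a uniform bound from these results, one has to check $R_2$ for a density with jumps. The classical passage from BMO to reverse H\"older inequalities \cite{DDM,Kaz} does not do this: it restricts the jumps, and it only yields some exponent $p>1$.

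We show that, when the number of defaults is bounded and martingale representation holds, the jumps can be removed from the condition (Theorem \ref{main}). If the intensities are also bounded, the default premium has to be BMO and nothing more. The inequality $R_2$ is needed only for a Brownian exponential, and only to price those portfolios in which default risk is an arbitrarily small fraction of the variance. In particular, if default risk always carries at least a fixed fraction of the variance, solvability is \emph{equivalent} to the BMO property of the Sharpe ratio. This includes markets whose minimal martingale density is not square integrable. We need no ordering of the defaults, no immersion, and no boundedness or ellipticity of the coefficients. The condition on the intensities is optimal, and the bound on the number of defaults cannot be dropped. We also obtain two sharp numerical thresholds (Theorem \ref{explicit}).

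Several ingredients are known. The verification argument, the formula for the variance optimal measure and the construction of $\Theta$ from an $R_2$ density are versions of results in \cite{CKS,CK,JMSS,CC}. We prove them because we need them for signed densities and degenerate coefficients. Working from one default to the next is the idea of \cite{KL,GN}, which we apply to an inequality instead of an equation. The gain of integrability is Gehring's \cite{Geh}. The number $2\ln2-1$ is the martingale counterpart of a constant of Vasyunin \cite{Vas}, and $1/4$ comes from the Carleson embedding (see \cite{Mel}).

Section 1 presents the model. Section 2 states the results, then gives the verification theorem, the variance optimal measure, the proof of the criterion and the explicit cases. Three lemmas are proved in the Appendix.

\section{The defaultable model}

Fix $T>0$ and a filtered space $(\Omega,\G=(\Gc_t)_{t\le T},\P)$ with the usual conditions and trivial $\Gc_0$. Stopping times take values in $[0,T]$, and $\E_\tau=\E[\,\cdot\,|\Gc_\tau]$. Let $W$ be a $d$-dimensional $\G$-Brownian motion, with $d\ge0$. The defaults form an adapted marked point process $J=\sum_i\delta_{(\tau_i,e_i)}$ on $(0,T]\times\Es$, with a.s.\ finitely many times $\tau_1<\tau_2<\cdots$. The mark $e_i$ lies in a Polish space $\Es$. It tells which firms default at $\tau_i$ and with which recoveries, so that firms may default together and in any order.

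\begin{Assumption}\label{standing}
The compensator of $J$ has the form $\lambda_t(de)dt$. With $M=J-\lambda_t(de)dt$, every square integrable martingale null at $0$ has the form
$$I(h)=\int h^W\cdot dW+\int\!\!\int_\Es h^J(e)\,M(dt,de).$$
\end{Assumption}

This assumption is in force throughout. It holds in the model of \cite{GN}, with $\Es=\{A,B\}$, by the representation theorem recalled there. We set
$$\langle h,g\rangle_t=h^W_t\cdot g^W_t+\int_\Es h^J_tg^J_t\,d\lambda_t,\qquad |h|^2=\langle h,h\rangle .$$
An \emph{integrand} is a predictable pair $h=(h^W,h^J)$ with $\int_0^T|h|^2dt<\infty$ a.s. We identify $h^W$ with $(h^W,0)$ and $h^J$ with $(0,h^J)$. Relations between integrands are understood almost everywhere.

Put $\Lambda_t=\int_0^t\lambda_s(\Es)ds$. For a stopping time $\tau$, let $\tau^+$ be the first default time strictly after $\tau$, or $T$ if there is none. The next two conditions are assumed only where we say so.
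\begin{itemize}
\item[\textbf{(N)}] There are at most $n$ default times, for some constant $n$.
\item[\textbf{(I)}] For every $q>0$, $\ \sup_\tau\|\E_\tau\exp(q(\Lambda_{\tau^+}-\Lambda_\tau))\|_\infty<\infty$.
\end{itemize}
Condition (I) holds if $\Lambda_T$ is bounded, in particular for bounded intensities.

\begin{Remark}\label{jumps}
Let $U=U_0+A+I(h)$, with $A$ predictable and of finite variation. If $U$ takes its values in a closed interval, so does $U_-+h^J$. Indeed $A$ does not jump at the totally inaccessible times $\tau_i$. The predictable set where the claim fails thus carries no point of $J$, and it is null for the compensator.
\end{Remark}

\subsection{Dynamics of the assets}

The cumulated returns of $m$ traded assets are
$$dS_t=\mu_t\,dt+\sigma_t\,dW_t+\int_\Es\gamma_t(e)\,M(dt,de),$$
with predictable coefficients. For $\pi\in\R^m$ we write
$$\Sigma\pi=(\sigma^\top\pi,\gamma^\top\pi),\qquad \Sigma^*h=\sigma h^W+\int_\Es\gamma h^Jd\lambda,\qquad c^J=\int_\Es\gamma\gamma^\top d\lambda,\qquad c=\Sigma^*\Sigma=\sigma\sigma^\top+c^J .$$
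We only suppose that $\int_0^T(|\mu|+\operatorname{tr}c)\,dt<\infty$ a.s. The set $\Ac$ of admissible strategies consists of the predictable $\pi$ such that
$$\E\int_0^T|\Sigma\pi|^2dt+\E\Big(\int_0^T|\pi^\top\mu|\,dt\Big)^2<\infty,$$
and the wealth is $X^{x,\pi}=x+\int\pi^\top dS$. If $\mu$, $c$ and $c^{-1}$ are bounded, this is the class used in \cite{GN}.

\subsection{Claims and risk premia}

A claim is any $\psi\in L^2(\Gc_T)$, and the hedging problem is
\begin{equation}\label{MV}
V(x)=\inf_{\pi\in\Ac}\E\big[(X^{x,\pi}_T-\psi)^2\big].
\end{equation}

\begin{Definition}
A \emph{kernel} is an integrand $\rho$ such that $\mu+\Sigma^*\rho=0$. It splits the excess return $\mu$ into a diffusive premium $-\sigma\rho^W$ and a default premium $-\int_\Es\gamma\rho^Jd\lambda$. We do not require $\rho^J>-1$.
\end{Definition}

If a kernel exists, then $\mu\in\Ran\Sigma^*=\Ran c$. When $\mu\in\Ran c$, the squared Sharpe ratio is
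$$k=\mu^\top c^+\mu,$$
where $c^+$ is the pseudo-inverse. If moreover $\int_0^Tk\,dt<\infty$, the \emph{minimal kernel} is $\rho^0=-\Sigma c^+\mu$. It is the projection of every kernel $\rho$ on $\Ran\Sigma$, so that $k=|\rho^0|^2\le|\rho|^2$.

Let $c^{-1/2}=(c^+)^{1/2}$ and $(\tilde\mu,\tilde\sigma,\tilde\gamma)=c^{-1/2}(\mu,\sigma,\gamma)$. For $0<\eta<1$ define the predictable symmetric matrices
$$R=c^{-1/2}c^Jc^{-1/2},\qquad P^\eta=\1_{[0,\eta]}(R).$$
Then $|\tilde\mu|^2=k$, and $\tilde\sigma\tilde\sigma^\top+R$ is the orthogonal projection on $\Ran c$. The spectral projection $P^\eta$ selects the directions in which defaults account for at most a fraction $\eta$ of the variance. For one asset, $P^\eta=\1_{\{c^J\le\eta c\}}$.

\section{The mean variance approach}

We use the following spaces.
\begin{itemize}
\item $\Sc^2$ is the space of c\`adl\`ag adapted $K$ with $\E\sup_tK_t^2<\infty$, and $\Hc^2$ that of integrands with $\E\int_0^T|h|^2dt<\infty$.
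\item For predictable $f\ge0$, let $\|f\|_*=\sup_\tau\|\E_\tau\int_\tau^Tf\,dt\|_\infty$. We write $h\in\BMO$ if $\||h|^2\|_*<\infty$. This is the version of BMO based on the predictable bracket. It puts no bound on $h^J$.
\item Let $Z^\tau(h)=\Ec(I(h\1_{(\tau,T]}))$ be the stochastic exponential restarted at $\tau$. We write $h\in R_2$ if $\E_\tau\sup_{t\ge\tau}Z^\tau_t(h)^2\le C$ for a constant $C$ and all $\tau$. By Doob's inequality, this is the usual reverse H\"older inequality together with the martingale property.
\item $\Qc_p$ is the set of positive continuous adapted $\Gamma$ such that $\E_\tau\sup_{\tau\le t\le\tau^+}(\Gamma_t/\Gamma_\tau)^p\le C$ for a constant $C$ and all $\tau$.
\end{itemize}

\subsection{Characterization of solvability of the BSDEs}

For a process $\Theta$ and an integrand $\vartheta=(\beta,\theta)$, set
$$\langle h,g\rangle_\Theta=\Theta_-h^W\cdot g^W+\int_\Es(\Theta_-+\theta)h^Jg^Jd\lambda,\qquad |h|^2_\Theta=\langle h,h\rangle_\Theta .$$
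Let $a$ be the symmetric matrix given by $\pi^\top a\pi=|\Sigma\pi|_\Theta^2$, and let $b=\Theta_-\mu+\Sigma^*\vartheta$. The Riccati BSDE is
\begin{equation}\label{Ric}
d\Theta=b^\top a^+b\,dt+dI(\vartheta),\qquad b\in\Ran a,\qquad\Theta_T=1 .
\end{equation}
By a \emph{solution} we always mean one for which $\Theta$ is bounded and $\Theta\ge\delta$ for a constant $\delta>0$. Given a solution, put
$$u=-a^+b,\qquad \bar\rho=\Theta_-^{-1}\big(\beta+\Theta_-\sigma^\top u,\ \theta+(\Theta_-+\theta)\gamma^\top u\big).$$
The two other equations are
\begin{align}
dY&=-\langle\bar\rho,h\rangle\,dt+dI(h),&Y_T&=\psi,\label{Yeq}\\
d\xi&=-|h-\Sigma\phi|_\Theta^2\,dt+dN,&\xi_T&=0.\label{xieq}
\end{align}
Here $N$ is a martingale and $\phi=a^+\big(\Theta_-\sigma h^W+\int_\Es(\Theta_-+\theta)\gamma h^Jd\lambda\big)$, so that $\Sigma\phi$ is the projection of $h$ on $\Ran\Sigma$ for $\langle\cdot,\cdot\rangle_\Theta$. For $m=d=1$ and two defaults this is the system of \cite[Section 3.1]{GN}, whose $\beta$ and $\theta^i$ are ours divided by $\Theta_-$.

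To an integrand $\rho$ we attach its exponential with the jumps erased,
$$\Gamma^\rho=\Ec\Big(\int\rho^W\cdot dW\Big)\exp\Big(-\int\!\!\int_\Es\rho^J\,d\lambda\,dt\Big).$$

\begin{Theorem}\label{main}
Assume {\rm(N)}, and consider the following statements.
\begin{enumerate}[\rm(i)]
\item The Riccati BSDE \eqref{Ric} has a solution.
\item There is a kernel $\rho\in\BMO$ with $\Gamma^\rho\in\Qc_2$.
\item There is a kernel $\rho$ with $\rho^W\in R_2$ and $\rho^J\in\BMO$.
\item $\mu\in\Ran c$, $\|k\|_*<\infty$, and $P^\eta(\tilde\mu+\tilde\sigma\zeta)=0$ for some $\eta\in(0,1)$ and some $\R^d$-valued $\zeta\in R_2$.
\end{enumerate}
For arbitrary intensities, {\rm(i)}$\iff${\rm(ii)} and {\rm(iii)}$\iff${\rm(iv)}. Under {\rm(I)}, the four statements are equivalent. Conversely, if {\rm(iii)} implies {\rm(i)} for every market driven by the given $(W,J)$, then {\rm(I)} holds.
\end{Theorem}

Statement (iv) involves $\gamma$ only through $c^J$. Under (N) and (I), solvability therefore depends on the jumps of the assets only through their covariance. Theorem \ref{main} is proved in Section \ref{secproof}. The rest of the system follows from the first equation.

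\begin{Theorem}\label{verif}
Suppose that \eqref{Ric} has a solution. Then it is unique, $\vartheta\in\BMO$ and $|\theta|\le1$. For every $\psi\in L^2$, equation \eqref{Yeq} has a unique solution in $\Sc^2\times\Hc^2$, equation \eqref{xieq} has a unique solution, and
$$V(x)=\Theta_0(x-Y_0)^2+\xi_0 .$$
The feedback $\pi^*=\phi+(X_--Y_-)u$ is admissible and optimal. If $\psi$ is bounded, then $Y$ and $\xi$ are bounded, and their integrands are in $\BMO$ and have bounded jump components.
\end{Theorem}

\begin{Remark}
Let (N) hold and the intensities be bounded. If $\int_0^Tk\,dt$ is bounded, the minimal kernel satisfies (iii). The two theorems thus contain the existence theorem of \cite{GN}, with the lower bound on the variance used in its proof. Example \ref{exAY} shows that bounded coefficients alone would not suffice.
\end{Remark}

The next result, proved in Section \ref{secspecial}, contains no reverse H\"older condition.

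\begin{Theorem}\label{explicit}
Let $\mu\in\Ran c$.
\begin{enumerate}[\rm(a)]
\item Assume {\rm(N)}, {\rm(I)} and $P^\eta\tilde\mu=0$ for some $\eta$. (The last condition holds if $c^J\ge\varepsilon c$ for a constant $\varepsilon>0$.) Then \eqref{Ric} has a solution if and only if $\|k\|_*<\infty$.
\item Assume {\rm(N)} and {\rm(I)}. Then \eqref{Ric} has a solution if $\|k\|_*<\infty$ and
$$\lim_{\eta\downarrow0}\big\||P^\eta\tilde\mu|^2\big\|_*<2\ln2-1,$$
in particular if $\|k\|_*<2\ln2-1$. It may have none when $\|k\|_*=2\ln2-1$.
\item Without {\rm(N)} or {\rm(I)}, equation \eqref{Ric} has a solution if $\kappa:=\|k\|_*<1/4$, and then
$$\Theta\ge\frac{1-2\sqrt\kappa}{(1-\sqrt\kappa)^2}.$$
Among markets with a single default, this bound is attained for each $\kappa<1/4$, and there may be no solution when $\kappa=1/4$.
\end{enumerate}
\end{Theorem}

\subsection{Verification Theorem}

We write $\doteq$ for equality up to the differential of a local martingale. Let $\Theta=\Theta_0+A+I(\vartheta)$ be bounded, with $A$ predictable and of finite variation, and let $dK=v\,dt+dI(g)$. Since $A$ and $K$ have no common jump, integration by parts gives
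\begin{equation}\label{Ito}
\begin{split}
d(\Theta K)&\doteq K_-\,dA+(\Theta_-v+\langle\vartheta,g\rangle)\,dt,\\
d(\Theta K^2)&\doteq K_-^2\,dA+\big[2K_-(\Theta_-v+\langle\vartheta,g\rangle)+|g|_\Theta^2\big]dt .
\end{split}
\end{equation}

In this subsection and the next, $(\Theta,\vartheta)$ is a solution of \eqref{Ric}. By Remark \ref{jumps}, $\Theta_-+\theta\ge\delta$, so the drift $b^\top a^+b=|\Sigma u|^2_\Theta$ is nonnegative. Hence $\Theta$ is a bounded submartingale, $\Theta\le1$ and $\Theta_-+\theta\le1$. The drift of $\Theta^2$ is at least $|\vartheta|^2$. Therefore
\begin{equation}\label{bounds}
\delta|g|^2\le|g|^2_\Theta\le|g|^2,\qquad\big\||\Sigma u|_\Theta^2\big\|_*\le1,\qquad\big\||\vartheta|^2\big\|_*\le1 .
\end{equation}
As $\delta|\bar\rho|\le|\vartheta|+|\Sigma u|_\Theta$, we get $\bar\rho\in\BMO$. The definition of $\bar\rho$ means that, for all $g$,
\begin{equation}\label{rhobar}
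\Theta_-\langle\bar\rho,g\rangle=\langle\vartheta,g\rangle+\langle\Sigma u,g\rangle_\Theta .
\end{equation}
For $g=\Sigma\pi$ the right side is $\pi^\top(\Sigma^*\vartheta-b)=-\Theta_-\pi^\top\mu$. Thus $\bar\rho$ is a kernel.

Call $K$ \emph{neutral, with integrand $g$,} if $dK=-\langle\bar\rho,g\rangle dt+dI(g)$. A wealth process is neutral with integrand $\Sigma\pi$. By \eqref{Ito} and \eqref{rhobar}, every neutral $K$ satisfies
\begin{equation}\label{square}
d(\Theta K^2)\doteq|w|^2_\Theta\,dt,\qquad d(\Theta K)\doteq-\langle w,\Sigma u\rangle_\Theta\,dt,\qquad\text{where }w=g-K_-\Sigma u .
\end{equation}

\begin{Lemma}\label{apriori}
There is $C=C(\delta)$ such that, for every neutral $K\in\Sc^2$ and every $\tau$,
$$\E_\tau\Big[\sup_{t\ge\tau}K_t^2+\int_\tau^T|g|^2dt\Big]\le C\,\E_\tau K_T^2 .$$
\end{Lemma}

\begin{proof}
Localization and dominated convergence in \eqref{square} give
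\begin{equation}\label{energy}
\E_\tau K_T^2=\Theta_\tau K_\tau^2+\E_\tau\int_\tau^T|w|_\Theta^2dt .
\end{equation}
By \eqref{bounds} and Lemma \ref{potential}(b), $B=\int_\tau^T|w|_\Theta|\Sigma u|_\Theta dt$ satisfies $\E_\tau B^2\le4\E_\tau K_T^2$. The local martingale part of $\Theta K$ is then a true martingale, and $\delta|K_t|\le\E_t[|K_T|+B]$ for $t\ge\tau$. Doob's inequality bounds the supremum. Finally $\delta|g|^2\le2|w|_\Theta^2+2K_-^2|\Sigma u|_\Theta^2$, and Lemma \ref{potential}(a) applies to the last term.
\end{proof}

\begin{proof}[Proof of Theorem \ref{verif}]
\textbf{First step: the second and third BSDEs.} For $(y,h)\in\R\times\Hc^2$, let $K$ be the neutral process with initial value $y$ and integrand $h$. By Lemma \ref{potential}(b), $K\in\Sc^2$ and the linear map $(y,h)\mapsto K_T\in L^2$ is continuous. By Lemma \ref{apriori}, it is injective and has closed range.

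Let $\chi$ be orthogonal to this range. Then $\E\chi=0$, and $\chi_t:=\E_t\chi=I(g)_t$ for some $g\in\Hc^2$. Lemma \ref{potential}(a) gives $\chi_-\bar\rho\in\Hc^2$, and
$$0=\E[\chi K_T]=\E\int_0^T\langle g-\chi_-\bar\rho,h\rangle\,dt\qquad\text{for all }h\in\Hc^2 .$$
Thus $d\chi=\chi_-dI(\bar\rho)$ with $\chi_0=0$, whence $\chi=0$. The map is therefore bijective, which solves \eqref{Yeq} uniquely. The solution of \eqref{xieq} is $\xi_t=\E_t\int_t^Tr\,ds$, where $r=|h-\Sigma\phi|_\Theta^2\le|h|^2$.

If $\psi$ is bounded, Lemma \ref{apriori} shows that $Y$ is bounded and $h\in\BMO$. Then $\xi\le\|r\|_*<\infty$, and $dN=dI(\epsilon)$ for some $\epsilon\in\Hc^2$. The drift of $\xi^2$ is $|\epsilon|^2-2\xi r$, so $\epsilon\in\BMO$. The jump components are bounded by Remark \ref{jumps}.

\textbf{Second step: the cost of a strategy.} For $\pi\in\Ac$, the process $K=X^{x,\pi}-Y\in\Sc^2$ is neutral, and
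$$w=\Sigma(\pi-\phi-K_-u)-(h-\Sigma\phi).$$
The two terms are orthogonal for $\langle\cdot,\cdot\rangle_\Theta$. Hence \eqref{energy} becomes
\begin{equation}\label{cost}
\E_\tau(X^{x,\pi}_T-\psi)^2=\Theta_\tau K_\tau^2+\xi_\tau+\E_\tau\int_\tau^T|\Sigma(\pi-\phi-K_-u)|_\Theta^2\,dt .
\end{equation}

\textbf{Third step: admissibility of the feedback.} Since $|\pi^\top\mu|\le|\bar\rho||\Sigma\pi|$, both $u$ and $\phi$ are $S$-integrable. Fix $\tau$. The linear equation
$$X=x+\int\pi^{*\top}dS,\qquad\pi^*=\big(\phi+(X_--Y_-)u\big)\1_{(\tau,T]},$$
has a unique solution. For $K=X-Y$ we have $w=\Sigma\phi-h$ after $\tau$, which is orthogonal to $\Sigma u$. By \eqref{square}, both $\Theta K$ and $\Theta K^2-\int r\,dt$ are local martingales on $[\tau,T]$. Along a localizing sequence $\varsigma_j\ge\tau$,
$$\E(\Theta K)_{\varsigma_j}^2\le\E(\Theta K^2)_{\varsigma_j}\le\E[K_\tau^2+\xi_\tau].$$
Hence $K\in\Sc^2$ by Doob's inequality. Lemma \ref{apriori} gives $\Sigma\pi^*\in\Hc^2$, and Lemma \ref{potential}(b) gives $\pi^*\in\Ac$.

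With $\tau=0$, identity \eqref{cost} proves optimality and the formula for $V$. With $\psi=0$ and $x=1$, it shows that
\begin{equation}\label{value}
\Theta_\tau=\essinf_{\pi\in\Ac}\E_\tau\Big(1+\int_\tau^T\pi^\top dS\Big)^2 .
\end{equation}
This proves uniqueness for \eqref{Ric}.
\end{proof}

\subsection{The variance optimal measure}

\begin{Proposition}\label{VOM}
If \eqref{Ric} has a solution, the kernel $\bar\rho$ belongs to $\BMO\cap R_2$, and
$$\E_\tau\big[Z^\tau_T(\bar\rho)^2\big]=1/\Theta_\tau,\qquad Y_\tau=\E_\tau\big[Z^\tau_T(\bar\rho)\psi\big].$$
Moreover $Z^0_T(\bar\rho)$ has the least $L^2$ norm among the $\chi\in L^2$ such that $\E[\chi X_T^{x,\pi}]=x$ for all $x\in\R$ and $\pi\in\Ac$.
\end{Proposition}

\begin{proof}
Take $\psi=0$ and $x=1$ in the third step above. On $[\tau,T]$, the process $\Theta X$ is a square integrable martingale, and the product rule shows that its integrand is $\Theta_-X_-\bar\rho$. So $Z^\tau(\bar\rho)=\Theta X/\Theta_\tau$ there. Since $\E_\tau X_T^2=\Theta_\tau$, we obtain the first formula and $\bar\rho\in R_2$.

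For neutral $K\in\Sc^2$, the product $Z^\tau(\bar\rho)K$ is a local martingale on $[\tau,T]$ with integrable supremum. This gives the formula for $Y$, and shows that $Z_T^0(\bar\rho)$ is one of the variables $\chi$. For any such $\chi$, taking $\tau=0$, we have $1=\E[\chi X_T]\le\|\chi\|_2\sqrt{\Theta_0}$.
\end{proof}

This identification was left open for two defaults in \cite[Section 3.3]{GN}. It agrees with the general formula of \cite{CK,CC}.

\subsection{Proof of Theorem \ref{main}}\label{secproof}

We begin with the converse of Proposition \ref{VOM}. It uses neither (N) nor (I).

\begin{Proposition}\label{construct}
Let $\rho\in\BMO\cap R_2$ be a kernel, with $\E_t[Z^t_T(\rho)^2]\le C$ for all $t$. Then \eqref{Ric} has a solution, and $\Theta\ge1/C$.
\end{Proposition}

\begin{proof}
\textbf{First step: the value process.} For deterministic $t$, define $\Theta_t$ by \eqref{value}. If $X=1+\int_t^\cdot\pi^\top dS$ with $\pi\in\Ac$, then $Z^t(\rho)X$ is a local martingale with integrable supremum. So $1\le C\,\E_tX_T^2$ by the Cauchy--Schwarz inequality, and $1/C\le\Theta_t\le1$.

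For $\chi\in L^2(\Gc_t)$,
$$\essinf_{\pi\in\Ac}\E_t\Big(\chi+\int_t^T\pi^\top dS\Big)^2=\chi^2\Theta_t .$$
This is clear on $\{\chi=0\}$, and on $\{1/j\le|\chi|\le j\}$ it follows by multiplying strategies by $\chi^{\pm1}$. Strategies can be pasted along sets of $\Gc_t$, so the infimum is a decreasing limit. Concatenating $\pi$ with a minimizing sequence, we see that $\Theta(X^{x,\pi})^2$ is a submartingale for each $\pi\in\Ac$. In particular $\Theta$ is one.

The function $\E\Theta_t=\inf_\pi\E(1+\int_t^T\pi^\top dS)^2$ is nondecreasing. It is also upper semicontinuous, as an infimum of continuous functions. It is thus right continuous, and we choose a c\`adl\`ag version of $\Theta$. By the Doob--Meyer theorem and Assumption \ref{standing}, $\Theta=\Theta_0+A+I(\vartheta)$ with $A$ predictable and increasing and $\vartheta\in\Hc^2$.

\textbf{Second step: the drift.} Remark \ref{jumps} gives $c/C\le a\le c$. Hence $b=\Sigma^*(\vartheta-\Theta_-\rho)$ lies in $\Ran a$, and $u=-a^+b$ satisfies $|\Sigma u|\le C(|\vartheta|+|\rho|)$. In particular $u$ is $S$-integrable. Let $D=A-\int|\Sigma u|^2_\Theta dt$. We have to show that $D=0$. For a wealth process $X$, formula \eqref{Ito} reads
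\begin{equation}\label{DP}
d(\Theta X^2)\doteq X_-^2\,dD+|\Sigma(\pi-X_-u)|^2_\Theta\,dt .
\end{equation}

Fix a rational $t\in[0,T)$ and let $\hat X=\Ec(\int\1_{(t,T]}u^\top dS)$. The strategy $\hat X_-u\1_{(t,T]}$ is admissible after stopping, so \eqref{DP} and the submartingale property give $\hat X_-^2dD\ge0$ on $(t,T]$. Now $\hat X_-\ne0$ on $(t,t^+]$, and these intervals cover $(0,T]$. Thus $D$ is increasing.

Take a minimizing sequence $\pi^j$ for $\Theta_t$, with wealth $X^j$, and put $v^j=\pi^j-X^j_-u$. By \eqref{DP},
$$\E\int_t^T(X^j_-)^2dD+\E\int_t^T|\Sigma v^j|_\Theta^2ds=\E(X^j_T)^2-\E\Theta_t\longrightarrow0 .$$
As $|v^{j\top}\mu|\le|\rho||\Sigma v^j|$, the integrals $\int_t^\cdot v^{j\top}dS$ tend to $0$ uniformly in probability. We have
$$X^j=1+\int_t^\cdot v^{j\top}dS+\int_t^\cdot X^j_-u^\top dS .$$
The solution of a linear SDE depends continuously on its forcing term for uniform convergence in probability \cite[Section V.4]{Pro}, so $X^j\to\hat X$ in this sense. Fatou's lemma along a subsequence gives $\int_t^T\hat X_-^2dD=0$. Hence $dD=0$ on every $(t,t^+]$.
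\end{proof}

The next lemma removes the jumps from the reverse H\"older inequality.

\begin{Lemma}\label{erase}
Assume {\rm(N)} and let $\rho\in\BMO$ be any integrand. Then $\rho\in R_2$ if and only if $\Gamma^\rho\in\Qc_2$.
\end{Lemma}

\begin{proof}
Write $Z^\tau=Z^\tau(\rho)$. For $\tau\le t<\tau^+$ we have $Z_t^\tau=\Gamma^\rho_t/\Gamma^\rho_\tau$. As $\Gamma^\rho$ is continuous, $\rho\in R_2$ implies $\Gamma^\rho\in\Qc_2$.

Conversely, let $\Gamma^\rho\in\Qc_2$ with constant $C$, and let $\kappa=\||\rho|^2\|_*$. The predictable bracket of $Z^\tau$ up to $\tau^+$ involves only the values of $Z^\tau$ before its jump. By Lemma \ref{potential}(a),
$$\E_\tau\langle Z^\tau\rangle_{\tau^+}=\E_\tau\int_\tau^{\tau^+}(\Gamma^\rho_t/\Gamma^\rho_\tau)^2|\rho_t|^2dt\le\kappa C .$$
Doob's inequality gives $\E_\tau\sup_{[\tau,\tau^+]}(Z^\tau)^2\le4(1+\kappa C)$, with the jump now included. Put $\varsigma_0=\tau$ and $\varsigma_{j+1}=\varsigma_j^+$. By (N), $\varsigma_{n+1}=T$, and
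$$\sup_{[\tau,T]}|Z^\tau|\le\prod_{j=0}^n\ \sup_{[\varsigma_j,\varsigma_{j+1}]}|Z^{\varsigma_j}| .$$
Successive conditioning yields $\E_\tau\sup_{[\tau,T]}(Z^\tau)^2\le(4+4\kappa C)^{n+1}$.
\end{proof}

Without a bound on the jumps, $R_2$ need not imply any moment of order above $2$. The continuous process $\Gamma^\rho$ does gain integrability (Lemma \ref{gehring}), and this allows us to perturb it.

\begin{proof}[Proof of Theorem \ref{main}]
\textbf{First step: (i)$\iff$(ii).} By Propositions \ref{VOM} and \ref{construct}, (i) holds if and only if some kernel lies in $\BMO\cap R_2$. By Lemma \ref{erase}, this is (ii).

\textbf{Second step: (ii)$\iff$(iii) under (I).} By Lemma \ref{brown}(a), a kernel as in (iii) is in $\BMO$. So let $\rho\in\BMO$, and put $F=\int\!\int_\Es\rho^Jd\lambda\,dt$. For $\varepsilon>0$,
$$\sup_{\tau\le t\le\tau^+}|F_t-F_\tau|\le\varepsilon\int_\tau^T|\rho|^2dt+\frac{\Lambda_{\tau^+}-\Lambda_\tau}{4\varepsilon}.$$
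Given $q$, choose $\varepsilon$ with $2q\varepsilon\||\rho|^2\|_*<1$. The Cauchy--Schwarz inequality, Lemma \ref{potential}(c) and (I) show that $e^{F}$ and $e^{-F}$ belong to $\Qc_q$. This holds for every $q$, and $\Gamma^\rho=\Gamma^{\rho^W}e^{-F}$. Lemma \ref{gehring}, used in both directions, and then Lemma \ref{erase} give
$$\Gamma^\rho\in\Qc_2\iff\Gamma^{\rho^W}\in\Qc_2\iff\rho^W\in R_2 .$$

\textbf{Third step: (iv)$\Rightarrow$(iii).} Let $y=\tilde\mu+\tilde\sigma\zeta$. Since $P^\eta y=0$, the vector $y$ lies in the sum of the eigenspaces of $R$ with eigenvalues above $\eta$. Put
$$\rho^W=\zeta,\qquad\rho^J(e)=-\tilde\gamma(e)^\top R^+y .$$
Then $\int_\Es\tilde\gamma\rho^Jd\lambda=-RR^+y=-y$, that is, $c^{-1/2}(\mu+\Sigma^*\rho)=0$. As $\mu+\Sigma^*\rho\in\Ran c$, it vanishes. Moreover
$$|\rho^J|^2=y^\top R^+y\le\frac2\eta\,(k+|\zeta|^2),$$
and $\zeta\in\BMO$ by Lemma \ref{brown}(a). Hence $\rho$ is a kernel with $\rho^J\in\BMO$.

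\textbf{Fourth step: (iii)$\Rightarrow$(iv).} Here $\rho\in\BMO$, so $\mu\in\Ran c$ and $\|k\|_*\le\kappa:=\||\rho|^2\|_*$. We shall move part of the default premium into the diffusive premium. Let $G^\eta$ be the function $r\mapsto(1-r)^{-1}\1_{[0,\eta]}(r)$ of the matrix $R$. The space $\Ran c$ is invariant under $R$, and $\tilde\sigma\tilde\sigma^\top=\mathrm{Id}-R$ on it. Thus
\begin{equation}\label{G}
\tilde\sigma\tilde\sigma^\top G^\eta y=P^\eta y,\qquad|\tilde\sigma^\top G^\eta y|^2=y^\top G^\eta y\le\frac{|P^\eta y|^2}{1-\eta}\qquad(y\in\Ran c).
\end{equation}
Take $y=\int_\Es\tilde\gamma\rho^Jd\lambda=-\tilde\mu-\tilde\sigma\rho^W$, and set $\nu=\tilde\sigma^\top G^\eta y$ and $\zeta=\rho^W+\nu$. By \eqref{G}, $P^\eta(\tilde\mu+\tilde\sigma\zeta)=0$. It remains to show that $\zeta\in R_2$ for small $\eta$.

For a unit vector $v\in\Ran P^\eta$ we have $|v^\top y|\le(v^\top Rv)^{1/2}|\rho^J|\le\sqrt\eta\,|\rho|$. Hence
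$$|\nu|\le\varepsilon|\rho|,\qquad\varepsilon=\sqrt{\eta/(1-\eta)} .$$
In particular $\zeta\in\BMO$. Write $\Gamma^\zeta=\Gamma^{\rho^W}U$, where
$$U=\exp\Big(\int\nu\cdot dW-\int\big(\rho^W\cdot\nu+\tfrac12|\nu|^2\big)dt\Big).$$
Let $q$ be the exponent that Lemma \ref{gehring} attaches to $\Gamma^{\rho^W}\in\Qc_2$. It does not depend on $\eta$. For $t\ge\tau$,
$$(U_t/U_\tau)^q\le Z^\tau_t(3q\nu)^{1/3}\exp\Big(\big(\tfrac32q^2\varepsilon^2+q\varepsilon\big)\int_\tau^T|\rho|^2ds\Big).$$
The maximal inequality for positive supermartingales gives $\E_\tau\sup_tZ_t^\tau(3q\nu)^{2/3}\le3$. Choose $\eta$ so small that $(3q^2\varepsilon^2+2q\varepsilon)\kappa<1$. The Cauchy--Schwarz inequality and Lemma \ref{potential}(c) then give $U\in\Qc_q$. So $\Gamma^\zeta\in\Qc_2$, and $\zeta\in R_2$ by Lemma \ref{erase}.

\textbf{Fifth step: necessity of (I).} For $x>0$, consider the $d+1$ assets with returns $W^1,\dots,W^d$ and $x\Lambda_t+M((0,t]\times\Es)$. By (N), $\|\lambda(\Es)\|_*\le n$, so the kernel $(0,-x)$ satisfies (iii). Every kernel of this market has $\rho^W=0$ and $\int_\Es\rho^Jd\lambda=-x\lambda(\Es)$, and hence $\Gamma^\rho=e^{x\Lambda}$. If (i) holds, the first step gives $e^{x\Lambda}\in\Qc_2$. This is the bound in (I) with $q=2x$, and $x$ is arbitrary.
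\end{proof}

\begin{Remark}
Assume only (N), and let a kernel as in (iii) satisfy $\int_\Es\rho^Jd\lambda\ge0$. This means that the total pricing intensity is at least the historical one. Then $F$ is increasing, so (ii) holds and \eqref{Ric} has a solution, whatever the intensities.
\end{Remark}

\subsection{Special cases and explicit thresholds}\label{secspecial}

We use a classical refinement of Doob's inequality. If $Z$ is a square integrable martingale starting from $1$ and $Z^*=\sup_t|Z_t|$, then
\begin{equation}\label{Doob}
\E(Z^*-|Z_T|)^2\le\E Z_T^2-1 .
\end{equation}
Indeed, integrate $s\P(Z^*>s)\le\E[|Z_T|;Z^*>s]$ over $s\ge1$ and use $\E|Z_T|\ge1$. This gives $\E(Z^*)^2\le2\E[|Z_T|Z^*]-1$.

\begin{proof}[Proof of Theorem \ref{explicit}]
(a) Statement (iv) contains $\|k\|_*<\infty$, and its last condition holds with $\zeta=0$.

(b) Take $\zeta=-\tilde\sigma^\top G^\eta\tilde\mu$. By \eqref{G}, $P^\eta(\tilde\mu+\tilde\sigma\zeta)=0$, and $\||\zeta|^2\|_*<2\ln2-1$ for small $\eta$. Lemma \ref{brown}(b) gives $\zeta\in R_2$, so (iv) holds.

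(c) Fix $\tau$ and work conditionally on a non-null event of $\Gc_\tau$. Let $Z$ be $Z^\tau(\rho^0)$, stopped so as to be square integrable, and put $z=\E Z_T^2$. By Lemma \ref{potential}(a) and \eqref{Doob},
$$z-1=\E\langle Z\rangle_T\le\kappa\,\E(Z^*)^2\le\kappa\big(\sqrt z+\sqrt{z-1}\big)^2 .$$
Thus $(1-\sqrt\kappa)\sqrt{z-1}\le\sqrt{\kappa z}$, that is, $z\le(1-\sqrt\kappa)^2/(1-2\sqrt\kappa)$. Removing the stopping, we get $\rho^0\in R_2$ with the same bound for $\E_\tau[Z^\tau_T(\rho^0)^2]$. Proposition \ref{construct} now applies.

The sharpness claims are Examples \ref{exAY} and \ref{exone} below.
\end{proof}

For one asset, the criterion is fully explicit in the following situation. It covers a bond which carries default risk until some default and is a diffusion afterwards.

\begin{Corollary}
Assume {\rm(N)}, {\rm(I)}, $m=d=1$ and $\mu\in\Ran c$. Let $H$ be a predictable set whose indicator is constant on each period between defaults. Suppose that $c^J=0<\sigma^2$ on $H$, and $c^J\ge\varepsilon c$ off $H$ for a constant $\varepsilon>0$. Then \eqref{Ric} has a solution if and only if $\|k\|_*<\infty$ and $\zeta=-\1_H\,\mu/\sigma$ belongs to $R_2$.
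\end{Corollary}

\begin{proof}
These conditions give (iv) for $\eta<\varepsilon$. Conversely, a kernel as in (iii) satisfies $\1_H\rho^W=\zeta$. On $[\tau,\tau^+]$, the ratio $\Gamma^\zeta/\Gamma^\zeta_\tau$ is therefore either $1$ or $\Gamma^{\rho^W}/\Gamma^{\rho^W}_\tau$. Hence $\Gamma^\zeta\in\Qc_2$, and Lemma \ref{erase} applies.
\end{proof}

All the examples are set in their natural filtration.

\begin{Example}[The constant $2\ln2-1$]\label{exAY}
Take $m=d=1$ and no default. The exponential of $\int(T-t)^{-1/2}dW$ tends to $0$ at $T$. It therefore falls to half of its running maximum at a first time $\varsigma<T$, which is a stopping rule of Az\'ema--Yor type \cite{AY}. Put
$$\zeta_t=(T-t)^{-1/2}\1_{\{t\le\varsigma\}},\qquad L=Z^0(\zeta),\qquad y_t=L_t/\sup_{s\le t}L_s\in[\tfrac12,1].$$
The function $f(y)=2\ln(2y)-2y+1$ increases on $[\frac12,1]$, with $f(\frac12)=0$, $f'(1)=0$ and $y^2f''=-2$. By It\^o's formula, $f(y)+\int\zeta^2dt$ is a local martingale. So $\E_\tau\int_\tau^T\zeta^2dt=f(y_\tau)$, and $\|\zeta^2\|_*=f(1)=2\ln2-1$.

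We have $\sup L=2L_T$. If $\E L_T^2$ were finite, \eqref{Doob} would give $\E L_T^2\le\E L_T^2-1$. Hence $\E L_T^2=\infty$. In the market $\sigma=1$, $\mu=-\zeta$, we have $k=\zeta^2$ and the only kernel is $\zeta\notin R_2$. So \eqref{Ric} has no solution. Multiplying the coefficients by $\sqrt{T-t}$ makes them bounded, and changes neither $k$ nor the kernels.
\end{Example}

\begin{Example}[Default risk restores solvability]
Keep this $\zeta$, and add one independent default of intensity $1$. Until the default, let $\sigma=1$ and $\mu=-\alpha\zeta$, and let $\gamma$ be a constant. After it, let all coefficients vanish.

For $\gamma=0$ and $\alpha=1$, every kernel has $\rho^W=\zeta$ until the default. Then $\E Z^0_T(\rho^W)^2\ge e^{-T}\E L_T^2=\infty$, and there is no solution. For \emph{every} $\gamma\ne0$ and every $\alpha$, Theorem \ref{explicit}(a) gives a solution.

This cannot be read off the minimal density. For $\gamma=-1$ and $\alpha=2$, the minimal kernel is $(\zeta,-\zeta)$ until the default. On the event of no default, $Z^0_T(\rho^0)=L_T\exp(\int_0^T\zeta\,dt)\ge L_T$. So $Z^0_T(\rho^0)\notin L^2$.
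\end{Example}

\begin{Example}[The constant $1/4$]\label{exone}
Take $d=0$ and one default, uniform on $(0,T)$. Then $\lambda_t=(T-t)^{-1}\1_{\{t\le\tau_1\}}$, and $\Lambda_T$ is a standard exponential variable. Let $\gamma=1$ and $\mu=x\lambda$, with $0\le x\le\frac12$. We have $\|k\|_*=x^2$, the only kernel is $\rho^J=-x$, and $Z^0_T(\rho)=(1-x)e^{x\Lambda_T}$. The second moment of this variable is $(1-x)^2/(1-2x)$ for $x<\frac12$, and it is infinite for $x=\frac12$. By Proposition \ref{VOM}, $\Theta_0=(1-2x)/(1-x)^2$ in the first case, and there is no solution in the second.
\end{Example}

\begin{Example}[Condition (N) cannot be dropped]
Take $d=0$ and $t_j=T(1-2^{-j})$. For $t\in(t_{j-1},t_j]$, let $\lambda_t=1/(100T)$ if exactly $j-1$ defaults occurred before $t$, and $\lambda_t=0$ otherwise. The intensity is bounded and the number of defaults is a.s.\ finite. Put $\varepsilon_j=2^{-j}/100$ and $x_j=2/\sqrt{\varepsilon_j}$. On the $j$-th period, let $\gamma=1$ and $\mu=-x_j\lambda$. The only kernel is $\rho^J=x_j$.

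A period adds at most $4$ to $\int k\,dt$. It adds nothing unless the previous period had a default, and a default within a period has conditional probability at most $1/200$. Hence $\|k\|_*\le9$, and (ii), (iii) and (iv) hold. On the other hand $(2x_i+1)\varepsilon_i<\ln2$, so the event that each of the first $j$ periods has a default gives
$$\E Z^0_{t_j}(\rho)^2\ge\prod_{i\le j}(1+x_i)^2\int_0^{\varepsilon_i}e^{-(2x_i+1)s}ds\ge2^j .$$
By Proposition \ref{VOM}, (i) fails.
\end{Example}

\section*{Appendix}
\setcounter{Theorem}{0}
\renewcommand{\theTheorem}{A.\arabic{Theorem}}

The first lemma collects standard inequalities of Carleson, Fefferman and John--Nirenberg type (see \cite{DM,Kaz}).

\begin{Lemma}\label{potential}
Let $\|f\|_*\le\kappa$. For $U\ge0$ c\`adl\`ag and adapted, $g\ge0$ predictable, and $\alpha\ge0$ with $\alpha\kappa<1$:
\begin{enumerate}[\rm(a)]
\item $\E_\tau\int_\tau^TUf\,dt\le\kappa\,\E_\tau\sup_{t\ge\tau}U_t$;
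\item $\E_\tau\big(\int_\tau^Tg\sqrt f\,dt\big)^2\le4\kappa\,\E_\tau\int_\tau^Tg^2dt$;
\item $\E_\tau\exp\big(\alpha\int_\tau^Tf\,dt\big)\le(1-\alpha\kappa)^{-1}$.
\end{enumerate}
\end{Lemma}

\begin{proof}
We argue conditionally on an event of $\Gc_\tau$.

(a) Let $U^*_t=\sup_{[\tau,t]}U$ and $U^*_{\tau-}=0$. Then $\int_\tau^TU^*f\,dt=\int_{[\tau,T]}(\int_s^Tf\,dt)\,dU^*_s$, and the optional projection of the inner integral is at most $\kappa$.

(b) Let $\chi\ge0$ be bounded and $\chi_t=\E_t\chi$. By (a) and Doob's inequality,
$$\E\Big[\chi\int_\tau^Tg\sqrt f\,dt\Big]=\E\int_\tau^T\chi_tg\sqrt f\,dt\le2\sqrt\kappa\,\|\chi\|_2\Big(\E\int_\tau^Tg^2dt\Big)^{1/2}.$$
The claim follows by duality.

(c) Write $(\int_\tau^Tf)^j=j\int_\tau^Tf_s(\int_s^Tf)^{j-1}ds$. By induction, $\E_\tau(\int_\tau^Tf)^j\le j!\,\kappa^j$. It remains to sum the series.
\end{proof}

\begin{Lemma}\label{gehring}
If $\Gamma\in\Qc_2$, then $\Gamma\in\Qc_p$ for some $p>2$. Consequently there is $q<\infty$ such that $\Gamma U\in\Qc_2$ for all $U\in\Qc_q$.
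\end{Lemma}

\begin{proof}
Let $C>1$ be a constant for $\Gamma\in\Qc_2$. Work conditionally on an event of $\Gc_\tau$, and put $B=\sup_{[\tau,\tau^+]}(\Gamma/\Gamma_\tau)^2$. For $s\ge1$, let $\varsigma=\inf\{t\ge\tau:(\Gamma_t/\Gamma_\tau)^2>s\}\wedge T$. By continuity, $\{B>s\}=\{\varsigma<\tau^+\}\in\Gc_\varsigma$. On this event $\varsigma^+=\tau^+$ and $B=s\sup_{[\varsigma,\varsigma^+]}(\Gamma/\Gamma_\varsigma)^2$. Therefore
$$\E[B;B>s]\le Cs\,\P(B>s).$$
The absolutely continuous function $g(s)=\E\max(B-s,0)$ thus satisfies $g\le-(C-1)sg'$ a.e., so that $g(s)\le Cs^{-1/(C-1)}$. For $1<r<1+1/(C-1)$,
$$\E B^r=1+rg(1)+r(r-1)\int_1^\infty s^{r-2}g(s)\,ds$$
is bounded in terms of $C$ and $r$ alone. Take $p=2r$. The second claim is H\"older's inequality with $1/p+1/q=1/2$.
\end{proof}

Part (a) of the last lemma is classical \cite{Kaz}. Part (b) is a martingale form of the sharp reverse H\"older inequality for $A_\infty$ weights \cite{Vas}. We prove both, since our filtration has jumps.

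\begin{Lemma}\label{brown}
Let $\zeta$ be an $\R^d$-valued integrand.
\begin{enumerate}[\rm(a)]
\item If $\zeta\in R_2$, then $\zeta\in\BMO$.
\item If $\kappa=\||\zeta|^2\|_*<2\ln2-1$, then $\zeta\in R_2$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Fix $\tau$ and write $L=Z^\tau(\zeta)$.

(a) Let $C$ be the constant in $R_2$, and $\varsigma=\inf\{t\ge\tau:L_t\le\frac12\}\wedge T$. Then $\E_\tau\int_\tau^\varsigma|\zeta|^2dt\le4\E_\tau\langle L\rangle_T\le4C$. Also
$$1=\E_\tau L_\varsigma\le\tfrac12+\big(C\,\P(\varsigma=T|\Gc_\tau)\big)^{1/2},$$
so $\P(\varsigma=T|\Gc_\tau)\ge1/(4C)$. Restarting at $\varsigma$ and summing a geometric series, we get $\||\zeta|^2\|_*\le16C^2$.

(b) We have $\int_1^\infty\frac{y-1}{y^2(y+1)}dy=2\ln2-1>\kappa$. For large $y(0)$, the solution of $y'=-y^2(y+1)/(y-1)$ therefore stays above $1$ on $[0,\kappa]$. On this interval, $f=\exp\int_0^\cdot y$ satisfies
$$f'>f\ge1,\qquad f''=-\frac{2f'^2}{f'-f}<0 .$$
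The process $p_t=\E_t\int_t^T|\zeta|^2ds$ takes values in $[0,\kappa]$, and $dp=-|\zeta|^2dt+dI(g)$ for some $g$. By concavity, the jumps contribute a nonpositive term to the drift of $L^2f(p)$. After $\tau$, this drift is thus at most $L^2$ times
$$-(f'-f)|\zeta|^2+2f'\,\zeta\cdot g^W+\tfrac12f''|g^W|^2=-(f'-f)\Big|\zeta-\frac{f'}{f'-f}\,g^W\Big|^2\le0 .$$
So $L^2f(p)$ is a positive supermartingale on $[\tau,T]$, and $\E_\tau L_\varsigma^2\le f(\kappa)$ for all $\varsigma\ge\tau$. Localization and Doob's inequality give $\zeta\in R_2$.
\end{proof}

\end{document}
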